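# COMBINED IMPORTANCE AND RESAMPLING WEIGHTS OVER LONG HORIZONS: A SHARP GAUSSIAN THRESHOLD AND STABLE LIMITS FOR MIXING MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Gland's central limit theorem for particle approximations that use only part of the weights for resampling holds for a fixed horizon $n$. The horizon is allowed here to grow with the number $N$ of particles. The model may be inhomogeneous in time. Its transition densities and weights are assumed bounded above and below, and the standard deviation $\sigma$ of the accumulated log importance weight is assumed large compared with $\log n$. It is shown that the central limit theorem holds with Le Gland's variance if and only if $(\log N-H(2))/\sigma\to+\infty$, where $H(2)$ is an explicit relative entropy. In the critical window the limit is Gaussian with an explicitly reduced variance. Below the window, under a non-lattice condition and as long as $\log N$ is of order $\sigma^2$, the limit laws are stable. The proof couples the particles with a branching process and analyzes the weight carried by one family.

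## INTRODUCTION

Let $\{X_k\}$ be a Markov chain on a standard Borel space $E$, with initial distribution $\nu_0$ and transition kernels $P_k$. The object of study is the pair of Feynman–Kac distributions

$$\langle\gamma_n,\phi\rangle=\mathbb E\Big[\phi(X_n)\prod_{k=0}^nW_k^{\rm imp}(X_{k-1},X_k)\,W_k^{\rm red}(X_{k-1},X_k)\Big]\quad\text{and}\quad\mu_n=\frac{\gamma_n}{\langle\gamma_n,1\rangle},$$

where the factors with $k=0$ depend on $X_0$ alone. Le Gland [17] introduced $N$-particle approximations $\gamma_n^N$ and $\mu_n^N$ in which

- the factors $W_k^{\rm red}$ drive a multinomial resampling step,
- the factors $W_k^{\rm imp}$ are multiplied along ancestral lines and kept as importance weights.

This family of algorithms ranges from SIS to SIR. It also describes the reweighting of a particle filter from a reference model to an alternate model. The main result of [17] (Theorem 3.2 and Proposition 3.5 there) is that for fixed $n$ and $N\uparrow\infty$,

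$$\sqrt{\frac N{V_n(\phi)}}\ \frac{\langle\gamma_n^N-\gamma_n,\phi\rangle}{\langle\gamma_n,1\rangle}\Longrightarrow\mathcal N(0,1),\tag1$$

with an explicit variance $V_n(\phi)$, supposed here to be positive. Since the importance weights are never reset, one has to ask for which pairs $(n,N)$ this approximation is valid, and what replaces it otherwise.

Put $f_k=\log W_k^{\rm imp}$ and $S_k=\sum_{j=0}^kf_j(x_{j-1},x_j)$, and define the tilted probability distributions on path-space

$$\mathbb P_k^\theta(dx_{0:k})\propto e^{\theta S_k}\prod_{j=0}^kW_j^{\rm red}(x_{j-1},x_j)\ \nu_0(dx_0)\prod_{j=1}^kP_j(x_{j-1},dx_j).$$

The value $\theta=0$ gives the reference model, and $\theta=1$ gives the target. Let

$$\Lambda_k(\theta)=\log\mathbb E_k^0\,e^{\theta S_k},\qquad H(\theta)=\theta\Lambda_n'(\theta)-\Lambda_n(\theta),\qquad\sigma^2(\theta)=\Lambda_n''(\theta),\qquad\sigma=\sigma(0).$$

Then $H(\theta)$ is the relative entropy ${\rm KL}(\mathbb P_n^\theta\,|\,\mathbb P_n^0)$, and $\sigma^2(\theta)$ is the variance of $S_n$ under $\mathbb P_n^\theta$. Write $\Phi$ for the standard normal distribution function.

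The following results are obtained for uniformly mixing models with weights bounded above and below and $\sigma/\log n\to\infty$, and for bounded, non-degenerate test functions.

- If $(\log N-H(2))/(2\sigma(2))\to t\in[-\infty,\infty]$, the left side of (1) converges to $\mathcal N(0,\Phi(t))$. No other relation between $n$ and $N$ is assumed, so this gives a necessary and sufficient condition for (1). The same holds for $\mu_n^N$.
- If $(\log N-H(1))/\sigma(1)\to t$ and $n^5/N\to0$, the ratio $\langle\gamma_n^N,1\rangle/\langle\gamma_n,1\rangle$ converges to $\Phi(t)$ in probability.
- If $\log N=H(\theta)$ with $\theta\to\alpha\in(0,2]$ and $(2-\theta)\sigma\to\infty$, and if a non-lattice condition holds, the limit laws under another normalization are $\alpha$-stable.

The general central limit theorems for particle methods [5, 7, 9] keep $n$ fixed. For a growing horizon, the closest result is the lognormal limit of Bérard, Del Moral and Doucet [2]. It concerns $W_k^{\rm imp}\equiv1$ and $n$ proportional to $N$, so that no weight accumulates along ancestral lines.

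The pattern of two thresholds separating Gaussian and stable regimes is known for sums of *independent* terms. It is due to Bovier, Kurkova and Löwe [3] for the random energy model, to Ben Arous, Bogachev and Molchanov [1] for random exponentials, and to Cranston and Molchanov [6] and Kabluchko [12, 13] for products of i.i.d. factors, including the critical window. The last setting corresponds here to i.i.d. increments and no resampling. For importance sampling with independent draws, the entropy threshold for consistency is due to Chatterjee and Diaconis [4]. Related transitions occur in supercritical branching random walks [11]. The contribution of this paper is to establish the pattern for an interacting particle system, whose weights share ancestors and have inhomogeneous Markovian increments.

Section 1 recalls the algorithm and states the assumptions, and Section 2 studies the tilted distributions. Section 3 couples the particles with independent branching families, and Section 4 describes the weight of one family. The main results are Theorem 5.2, on Gaussian fluctuations, and Theorem 6.1, on stable fluctuations.

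All limits are taken along a sequence of problems, in which the model, $n$, $N$ and $\phi$ may all vary. Inequalities are asserted for all problems far enough along the sequence. The positive constants $c,C$ do not vary along the sequence, and $a\asymp b$ means $cb\le a\le Cb$.

## 1. PARTICLE APPROXIMATION AND ASSUMPTIONS

It is convenient to use the path-space form of the algorithm [17, Section 3]. Let $g_k(x_{0:k})=W_k^{\rm red}(x_{k-1},x_k)$ and

$$L_{k+1}(x_{0:k},dx'_{0:k+1})=g_k(x_{0:k})\,\delta_{x_{0:k}}(dx'_{0:k})\,P_{k+1}(x_k,dx'_{k+1}).$$

Write $L_{k+1:l}=L_{k+1}\cdots L_l$, which is the identity if $k=l$. Generation $k$ is the counting measure $\Xi_k$ of $N$ paths, where

- the points of $\Xi_0$ are i.i.d. with distribution $\nu_0$,
- given the past, the points of $\Xi_{k+1}$ are i.i.d. with distribution $\Xi_kL_{k+1}/N_k$, where $N_k=\langle\Xi_k,g_k\rangle$.

With $\phi$ evaluated at the end point of the path, the approximations are

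$$\langle\gamma_n^N,\phi\rangle=\frac{\Gamma_n}N\langle\Xi_n,g_ne^{S_n}\phi\rangle,\qquad\Gamma_n=\prod_{k=0}^{n-1}\frac{N_k}N,\qquad\mu_n^N=\frac{\gamma_n^N}{\langle\gamma_n^N,1\rangle}.$$

The approximation $\gamma_n^N$ is unbiased, because

$$\mathbb E\Big[\frac{N_k}N\langle\Xi_{k+1},F\rangle\ \Big|\ \text{past}\Big]=\langle\Xi_k,L_{k+1}F\rangle.\tag2$$

The following assumptions involve a constant $\kappa\ge1$ that is fixed along the sequence.

**(A1)** There are probability distributions $\nu_k$ such that $P_k(x,dx')=p_k(x,x')\nu_k(dx')$. The functions $p_k$, $W_k^{\rm imp}$ and $W_k^{\rm red}$ take values in $[1/\kappa,\kappa]$.

**(A2)** $n\ge2$ and $\sigma/\log n\to\infty$.

A test function is called *admissible* if $|\phi|\le\kappa$ and $\langle\mu_n,\phi^2\rangle\ge1/\kappa$. The constant function $1$ is admissible.

A third assumption is needed only for stable limits. Let $\bar X_k,\bar X_k'$ be independent random variables with distributions $\nu_k$, and for $1\le k\le n-1$ let

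$$\Delta_k=f_k(\bar X_{k-1},\bar X_k)+f_{k+1}(\bar X_k,\bar X_{k+1})-f_k(\bar X_{k-1},\bar X_k')-f_{k+1}(\bar X_k',\bar X_{k+1}).$$

**(A3)** For every $t\ne0$, $\ \liminf\ \sigma^{-2}\sum_{k=1}^{n-1}\mathbb E[1-\cos t\Delta_k]>0$.

Multiplying the weight functions by constants changes neither the particles, nor the relative errors, nor $\mathbb P_k^\theta$, $H$, $\sigma(\theta)$ and $\Delta_k$. After enlarging $\kappa$, it is therefore assumed from now on that for every $k$

$$\mathbb E\prod_{j=0}^kW_j^{\rm red}(X_{j-1},X_j)=1\quad\text{and}\quad\langle\gamma_k,1\rangle=1.\tag3$$

Then $\Lambda_k(0)=\Lambda_k(1)=0$. Moreover $\eta_k=\nu_0L_{1:k}$ is a probability distribution and $g_k\eta_k=\mathbb P_k^0$. With this normalization, the variance given by [17, Theorem 3.2] is

$$V_n(\phi)=\sum_{k=0}^n{\rm var}\big(L_{k+1:n}(g_ne^{S_n}\phi),\eta_k\big).\tag4$$

Assumption (A1) is in force in the rest of the paper.

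## 2. TILTED DISTRIBUTIONS IN PATH-SPACE

The techniques of this section are classical. The martingale argument follows Sethuraman and Varadhan [18], and the $\Delta_k$ play the role of the structure constants of Dolgopyat and Sarig [8]. Proofs are included because uniform conditional versions are needed. Throughout, $\theta\in[0,3]$.

Let $S_{k,n}=S_n-S_k$. Let $\mathbb P_{k,n}^\theta$ be the distribution of $x_{k:n}$ whose density with respect to $\nu_k\otimes\dots\otimes\nu_n$ is proportional to $\prod_{j>k}e^{\theta f_j}W_j^{\rm red}p_j$. Put $\Lambda_{k,n}(\theta)=\log\mathbb E_{k,n}^0e^{\theta S_{k,n}}$.

The function $L_{k+1:l}e^{\theta(S_l-S_k)}$ depends on its argument only through at most four factors, each bounded above and below. Its values at any two paths are therefore comparable. Integrating against $\eta_k$ (for $\theta=0$), against $\nu_k$ in the variable $x_k$, and against $e^{\theta S_k}\eta_k$ gives in turn

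$$L_{k+1:l}1\asymp1,\qquad L_{k+1:n}e^{\theta S_{k,n}}\asymp e^{\Lambda_{k,n}(\theta)},\qquad\Lambda_n(\theta)=\Lambda_k(\theta)+\Lambda_{k,n}(\theta)+O(1).\tag5$$

Call a distribution of $x_{k:l}$ *regular* if its density with respect to $\nu_k\otimes\dots\otimes\nu_l$ is proportional to $q_k(x_k)\prod_{j>k}q_j(x_{j-1},x_j)$, with $q_j\asymp1$. The product distribution, $\mathbb P_k^\theta$ and $\mathbb P_{k,n}^\theta$ are regular.

For a regular distribution, let $b_j(x_j)$ be the integral of $\prod_{i>j}q_i$ over $x_{j+1:l}$. The values of $b_j$ are comparable with each other. The distribution is a Markov chain with transition densities $q_j(x,x')b_j(x')/b_{j-1}(x)\asymp1$, and its initial density is also $\asymp1$. Doeblin's contraction then gives a constant $\rho<1$ with the following property.

**(M)** For $i<j$, the joint law of $X_{k:i}$ and $X_{j:l}$ has density $1+O(\rho^{j-i})$ with respect to the product of their laws.

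Summing covariances, it follows that for any square integrable functions $a_j$,

$${\rm var}\Big(\sum_ja_j(X_{j-1},X_j)\Big)\le C\sum_j\mathbb E\,a_j(X_{j-1},X_j)^2,\tag6$$

where a first term depending on $X_k$ alone is allowed.

**Lemma 2.1.** *Let $U_k=\sum_{j=k+1}^{n-1}\mathbb E\Delta_j^2$. Under any regular distribution of $x_{k:n}$,*
$$c\,U_k\le{\rm var}(S_{k,n})\le C(1+U_k).$$

*Proof.* Consider first the product distribution. The upper bound is the Efron–Stein inequality, the two end coordinates contributing $O(1)$. Conditioning on all coordinates except the interior ones of a given parity shows that the variance is at least $\frac12\sum\mathbb E\Delta_j^2$, the sum being over that parity. Hence it is at least $U_k/4$.

It remains to compare two regular distributions $\mathbb P$ and $\mathbb P'$. Let $e_j(x)=\mathbb E[S_{j,n}\mid X_j=x]$, which has bounded oscillation by (M). Then

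$$S_{k,n}-\mathbb ES_{k,n}=\sum_{j=k}^nd_j,\tag7$$

where $d_k=e_k(X_k)-\mathbb ES_{k,n}$ and $d_j=f_j(X_{j-1},X_j)+e_j(X_j)-e_{j-1}(X_{j-1})$ for $j>k$. The $d_j$ are uniformly bounded martingale differences under $\mathbb P$. The laws of $(X_{j-1},X_j)$ under $\mathbb P$ and $\mathbb P'$ are comparable, so (6) gives

$${\rm var}'(S_{k,n})\le C\sum_j\mathbb E'd_j^2\le C\sum_j\mathbb Ed_j^2=C\,{\rm var}(S_{k,n}).$$

The roles of $\mathbb P$ and $\mathbb P'$ can be exchanged. ∎

**Remark 2.2** (Checking the assumptions). The lemma gives $1+\sigma^2\asymp1+U_0\le Cn$. For a fixed time-homogeneous model and $n\to\infty$, (A2) therefore holds unless $\Delta_2=0$ almost surely. Likewise (A3) holds unless $\Delta_2$ is concentrated on a lattice $a\mathbb Z$. If the alternate model approaches the reference model, in the sense that $\max_k\|\Delta_k\|_\infty\to0$, then (A3) follows from (A2).

Assume (A2) for the rest of this section. Then $U_0\asymp\sigma^2$, and $\Lambda_n''\asymp\sigma^2$ on $[0,3]$. Since $H'(\theta)=\theta\Lambda_n''(\theta)$ and $\Lambda_n(1)=0$, integration gives

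$$H(\theta)\asymp\theta^2\sigma^2,\qquad\Lambda_n(2)-H(1)\asymp\sigma^2,\qquad H(2)-\Lambda_n(2)\asymp\sigma^2.\tag8$$

Indeed, the two differences equal $\int_1^2(2-\theta)\Lambda_n''\,d\theta$ and $2\int_1^2(\theta-1)\Lambda_n''\,d\theta$.

The paths will be cut at the time
$$m=\max\{k:U_k\ge\sigma\}.$$
The $\Delta_j$ are bounded, so $\sigma\le U_m\le\sigma+C$ and $c\sigma^2\le m<n$. By Lemma 2.1,

$$\Lambda_{k,n}''\ge c\sigma\quad\text{for }k\le m,\qquad\text{and}\qquad\Lambda_{m,n}''\le C\sigma.\tag9$$

Thus the variance accumulated after time $m$ is large compared with $\log n$ and small compared with $\sigma^2$.

**Lemma 2.3.** *Let $s=\sigma(\theta)$. Let $Q_y$ be the conditional law of $S_m-\Lambda_n'(\theta)+\Lambda_{m,n}'(\theta)$ given $(X_{m-1},X_m)=y$, under $\mathbb P_n^\theta$ or equivalently under $\mathbb P_m^\theta$. Under (A1) and (A2),*
$$\sup_{y,a}|Q_y((-\infty,a])-\Phi(a/s)|\to0.$$
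*If (A3) also holds, then for every $\delta>0$,*
$$\sup_{y,a}|s\,Q_y([a,a+\delta))-\delta\,\Phi'(a/s)|\to0.$$

*Proof.* Use (7) under $\mathbb P_n^\theta$ with $k=0$. The $d_j$ are bounded and $\sum\mathbb Ed_j^2\sim s^2\to\infty$. By (6), ${\rm var}(\sum d_j^2)\le Cs^2$, so $s^{-2}\sum d_j^2\to1$ in probability. These are the hypotheses of the martingale central limit theorem [10, Theorem 3.2]. Since $f_0$ is bounded, $(S_n-\Lambda_n'(\theta))/s\Rightarrow\mathcal N(0,1)$.

The law of $X_{m:n}$ is at most $C\,\mathbb P_{m,n}^\theta$, because the two chains have the same transitions and comparable initial laws. By (9), $S_{m,n}-\Lambda_{m,n}'(\theta)$ has second moment $O(\sigma)=o(s^2)$. This proves asymptotic normality of the variable in the statement, without conditioning.

Let $l=m-\lceil\sqrt\sigma\rceil$. Then $|S_m-S_l|\le C\sqrt\sigma$. By (M), conditioning on $y$ changes the law of $X_{0:l}$ by $o(1)$ in total variation, uniformly in $y$. The first assertion follows.

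For the second assertion, let $\chi_y$ be the characteristic function of $Q_y$. Given $y$, the distribution of $X_{0:m-2}$ is regular. Let $J$ be a residue class modulo $3$ in $\{1,\dots,m-3\}$. Given the coordinates outside $J$, the $X_j$ with $j\in J$ are independent, with densities at least $c$.

For an independent copy $V'$ of $V$, one has $|\mathbb Ee^{iV}|^2=1-\mathbb E[1-\cos(V-V')]$. Hence the conditional characteristic function of $f_j+f_{j+1}$ has modulus at most $1-c\,\delta_j(X_{j-1},X_{j+1})$, where

$$\delta_j(x,z)=\mathbb E[1-\cos t\Delta_j\mid\bar X_{j-1}=x,\ \bar X_{j+1}=z].$$

Given $X_{0:j-2}$, the pair $(X_{j-1},X_{j+1})$ has density at least $c$. Integrate the product of these bounds, starting from the largest $j\in J$, and choose the best of the three classes. This gives

$$|\chi_y(t)|\le\exp\Big(-c\sum_{j=1}^{m-3}\mathbb E[1-\cos t\Delta_j]\Big)\le\exp\big(-c\,\Theta(t)+Ct^2\sigma\big),$$

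where $\Theta(t)=\sum_{j=1}^{n-1}\mathbb E[1-\cos t\Delta_j]$.

Near $0$, boundedness of the $\Delta_j$ gives $\Theta(t)\ge ct^2\sigma^2$. Since $|\Theta'(t)|\le C|t|\sigma^2$, (A3) holds uniformly on compact sets not containing $0$. So for every $M$, eventually $|\chi_y(t)|\le e^{-c_Mt^2s^2}$ for $|t|\le M$.

Let $\psi$ be continuous and integrable, with compactly supported Fourier transform $\hat\psi$. By Fourier inversion,

$$\Big|s\!\int\!\psi(z-a)Q_y(dz)-\Phi'(a/s)\!\int\!\psi\Big|\le\frac1{2\pi}\int\big|\hat\psi(t/s)\chi_y(t/s)-\hat\psi(0)e^{-t^2/2}\big|\,dt.$$

By the first assertion and dominated convergence, the right side tends to $0$ along any sequence of values of $y$. The indicator of a bounded interval lies between two such functions whose integrals are arbitrarily close (Selberg's functions, see [19]). The second assertion follows. ∎

## 3. REPRESENTATION IN TERMS OF A BRANCHING PROCESS

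A *family* starts from one individual with distribution $\nu_0$. The children of an individual $x$ of generation $k$ form a Poisson process with intensity $L_{k+1}(x,\cdot)$, independently for different individuals. The mean measure of generation $k$ is $\eta_k$. The *weight of the family* is

$$Y=\sum_wg_n(w)\,e^{S_n(w)}\,\phi(w_n),$$

where $w$ ranges over generation $n$. Thus $\mathbb EY=\langle\mu_n,\phi\rangle$ and $\mathbb E|Y|\le\|\phi\|_\infty$.

Superpose a Poisson number, of mean $N$, of independent families. Let $\Pi_k$ be the counting measure of generation $k$. Given the past, $\Pi_{k+1}$ is a Poisson process with intensity $\Pi_kL_{k+1}$. Setting $\langle\tilde\gamma_n^N,\phi\rangle=N^{-1}\langle\Pi_n,g_ne^{S_n}\phi\rangle$, one has

$$\mathbb E\exp\big(iuN\langle\tilde\gamma_n^N,\phi\rangle\big)=\exp\big(N\,\mathbb E[e^{iuY}-1]\big).\tag{10}$$

Coupling a particle filter with an independent branching system is a known device, see Kouritzin [15]. The point of the next estimate is that its relative error is polynomial in $n$, even though the importance weights spread over an exponential range.

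**Proposition 3.1.** *Assume (A1) and $1\le n^5\le N$. The two systems can be coupled so that for every $\theta\in[0,1]$,*
$$\mathbb E\langle|\Xi_n-\Pi_n|,e^{\theta S_n}\rangle+\mathbb E\big[|\Gamma_n-1|\,\langle\Xi_n,e^{\theta S_n}\rangle\big]\le Cn^{5/2}\sqrt N\,e^{\Lambda_n(\theta)}.$$

*Proof. Step 1: the total resampling weight.* Fix $k<n$. For $j\le k$ put $a_j=L_{j+1:k}g_k$ and $b_j=L_{j+1:k}1$, which are both $\asymp1$ by (5). Let $r_j=\langle\Xi_j,a_j\rangle/\langle\Xi_j,b_j\rangle$ and $r_{-1}=1$. Then $r_k=N_k/N$ and

$$r_j-r_{j-1}=\frac{\langle\Xi_j,a_j-r_{j-1}b_j\rangle}{\langle\Xi_j,b_j\rangle}.$$

This is the usual telescoping decomposition [7]. Given the past, the numerator is a sum of $N$ bounded, centered i.i.d. terms. The denominator is at least $cN$. Hoeffding's inequality gives $\|r_j-r_{j-1}\|_q\le C\sqrt{q/N}$ for $q\ge2$. Therefore

$$\epsilon_k=\frac{|N_k-N|+\sqrt{N_k}}{N_k}\quad\text{satisfies}\quad\|\epsilon_k\|_{n+1}\le\frac{Cn^{3/2}}{\sqrt N}.$$

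*Step 2: the coupling.* Given both systems up to time $k$, let $I=\Xi_kL_{k+1}$ and $I'=\Pi_kL_{k+1}$. Draw an infinite i.i.d. sequence with law $I/N_k$, and let its first $N$ terms form $\Xi_{k+1}$. An initial segment of independent Poisson length, of mean $N_k$, is a Poisson process with intensity $I$. Thin it to intensity $I\wedge I'$, and add an independent Poisson process with intensity $(I'-I)_+$. The result is $\Pi_{k+1}$.

For $F\ge0$, this construction gives

$$\mathbb E\big[\langle|\Xi_{k+1}-\Pi_{k+1}|,F\rangle\mid\text{past}\big]\le\epsilon_k\langle\Xi_k,L_{k+1}F\rangle+\langle|\Xi_k-\Pi_k|,L_{k+1}F\rangle.$$

At time $0$, use the same construction with $I=I'=N\nu_0$.

*Step 3: propagation of the error.* Let $F_n=e^{\theta S_n}/\langle\eta_n,e^{\theta S_n}\rangle$ and $F_k=L_{k+1:n}F_n$. Then $\langle\eta_k,F_k\rangle=1$ and $F_k\le e^{Cn}$. Put

$$Z_k=\frac{\langle\Xi_k,F_k\rangle}N\quad\text{and}\quad D_k=\frac{\mathbb E\langle|\Xi_k-\Pi_k|,F_k\rangle}N.$$

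Step 2 gives $D_0\le N^{-1/2}$ and $D_{k+1}\le D_k+\mathbb E[\epsilon_kZ_k]$. Since $Z_k\le e^{Cn}$ and $\mathbb EZ_k\le1+D_k$, one has $\mathbb EZ_k^{1+1/n}\le C(1+D_k)$. Hölder's inequality with exponents $n+1$ and $1+1/n$ yields

$$\mathbb E[\epsilon_kZ_k]\le Cn^{3/2}N^{-1/2}(1+D_k).$$

Hence $1+D_k\le2\exp(Cn^{5/2}N^{-1/2})\le C$. It follows that $\sum_{k<n}\mathbb E[\epsilon_kZ_k]$ and $D_n$ are both at most $Cn^{5/2}N^{-1/2}$.

Finally, $\Gamma_n-1=\sum_{k<n}(N_k/N-1)\prod_{k<j<n}(N_j/N)$. Repeated use of (2) gives

$$\mathbb E[|\Gamma_n-1|Z_n]\le\sum_{k<n}\mathbb E\Big[\frac{|N_k-N|}{N_k}Z_k\Big]\le\sum_{k<n}\mathbb E[\epsilon_kZ_k].$$

Since $\langle\eta_n,e^{\theta S_n}\rangle\asymp e^{\Lambda_n(\theta)}$, the proof is complete. ∎

Taking $\theta=1$ gives, for $|\phi|\le\kappa$,

$$\mathbb E|\langle\gamma_n^N-\tilde\gamma_n^N,\phi\rangle|\le Cn^{5/2}N^{-1/2}.\tag{11}$$

This bound holds for every $N\ge1$. Indeed, if $n^5>N$, the left side is at most $2\kappa$ under any coupling, by unbiasedness.

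## 4. THE WEIGHT CARRIED BY ONE FAMILY

In this section (A1) and (A2) hold and $\phi$ is admissible. For an individual $x$ of generation $k<n$, let

$$Y_k=\sum_wg_n(w)\,e^{S_{k,n}(w)}\,\phi(w_n),$$

where $w$ ranges over its descendants in generation $n$. The law of $Y_k$ depends on $x$ only through $(x_{k-1},x_k)$. Expectation over the descendants of $x$ is denoted by $\mathbb E_x$.

**Lemma 4.1.** *For $0<\theta\le3$, one has $\mathbb E_x|Y_k|^\theta\le Cn^3e^{\Lambda_{k,n}(\theta)}$. For $0<\theta\le2$,*
$$cn^{-3/2}e^{\Lambda_n(\theta)}\le\mathbb E|Y|^\theta\le Cn^3e^{\Lambda_n(\theta)}.\tag{12}$$
*Moreover $\mathbb EY^2=V_n(\phi)+(n+1)\langle\mu_n,\phi\rangle^2$.*

*Proof.* For a function $F$ on paths, let $M_k(x)=\mathbb E_x(\sum_wF(w))^2$. The variance formula for Poisson sums gives

$$M_k=(L_{k+1:n}F)^2+L_{k+1}M_{k+1},\qquad M_n=F^2.$$

With $F=g_ne^{S_n}\phi$, comparison with (4) proves the last assertion. With $F=1$, (5) shows that the number $K$ of descendants in generation $n$ satisfies $\mathbb E_xK^2\le Cn$.

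Let $A=\sum_we^{\theta S_{k,n}(w)}$, so that $\mathbb E_xA\asymp e^{\Lambda_{k,n}(\theta)}$. The Mecke formula [16, Theorem 4.1] gives

$$\mathbb E_x[AK^2]=\int L_{k+1}(x,dx')\,e^{\theta f_{k+1}(x'_k,x'_{k+1})}\,\mathbb E[A'(K'+K)^2].$$

Here $(A',K')$ is attached to $x'$ and is independent of $K$, which is attached to $x$. Let $R_k^2=\sup_x\mathbb E_x[AK^2]/\mathbb E_xA$. Minkowski's inequality gives $R_k\le R_{k+1}+C\sqrt n$, and $R_n=1$. Hence

$$\mathbb E_x[AK^2]\le Cn^3\,\mathbb E_xA\quad\text{and}\quad\mathbb E_x[AK]\le Cn^{3/2}\,\mathbb E_xA.$$

Since $|Y_k|^\theta\le CK^2A$ for $\theta\le3$, both upper bounds follow.

For the lower bound, write $Y=\sum_wa_w$ and $A_\phi=\sum_w|a_w|^\theta$. The law of $X_n$ under $\mathbb P_n^\theta$ is comparable with $\mu_n$, and $|\phi|^\theta\ge c\phi^2$. So $\mathbb EA_\phi\ge ce^{\Lambda_n(\theta)}$. Since $A_\phi\le K\max|a_w|^\theta$, the Cauchy–Schwarz inequality gives

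$$\mathbb E\max_w|a_w|^\theta\ge\frac{(\mathbb EA_\phi)^2}{\mathbb E[A_\phi K]}\ge cn^{-3/2}e^{\Lambda_n(\theta)}.$$

Let $Y'$ be obtained by redrawing generation $n$ independently, given generation $n-1$. Conditionally on the superposition of the two Poisson processes, $Y-Y'$ is a sum of the terms $\pm a_w$ with independent fair signs. Its modulus is therefore at least $\max|a_w|$ with probability at least $1/2$. Consequently

$$4\,\mathbb E|Y|^\theta\ge\mathbb E|Y-Y'|^\theta\ge\tfrac12\mathbb E\max_w|a_w|^\theta.\qquad∎$$

From now on $\theta\in[\theta_0,2]$ for a fixed $\theta_0>0$, on which constants may depend. Decompose the family according to the individuals $x$ of generation $m$:

$$Y=\sum_xy_x,\qquad y_x=e^{S_m(x)}\,Y_m(x).$$

The next lemma shows that these subfamilies can be treated separately.

**Lemma 4.2.** *Suppose that $h(0)=0$ and $|h(a+b)-h(a)-h(b)|\le\ell\,|ab|^{\theta/2}$ for all real $a,b$. Then*
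$$\mathbb E\Big|h(Y)-\sum_xh(y_x)\Big|\le C\ell\,n^3e^{-c\sigma}\,\mathbb E|Y|^\theta.$$

*Proof.* The function $|\cdot|^{\theta/2}$ is subadditive. Adding the $y_x$ one at a time gives

$$\Big|h(Y)-\sum_xh(y_x)\Big|\le\ell\sum_{x\ne x'}|y_xy_{x'}|^{\theta/2}\le C\ell\sum_{w,w'}e^{\theta(S_n(w)+S_n(w'))/2}.$$

The last sum is over pairs in generation $n$ whose last common ancestor belongs to some generation $k<m$.

The second factorial moment measure of a Poisson process is the square of its intensity. By (5), the expected contribution of a given $k$ is therefore at most

$$Ce^{\Lambda_k(\theta)+2\Lambda_{k,n}(\theta/2)}\le C\exp\big(\Lambda_n(\theta)-[\Lambda_{k,n}(\theta)-2\Lambda_{k,n}(\theta/2)]\big).$$

Since $\Lambda_{k,n}(0)=0$, the bracket is a second difference, and it is at least $c\sigma$ by (9). Sum over $k$ and use the lower bound in (12). ∎

For fixed $u\in\mathbb R$, and for $\tau(y)$ equal to $0$, $\sin y$ or $y$, set

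$$h(y)=e^{iuy}-1-iu\,\tau(y)\quad\text{and}\quad G_\pm(z)=h(\pm e^z)\,e^{-\theta z}.\tag{13}$$

Let $s=\sigma(\theta)$ and $\beta_\pm=\mathbb E[Y_\pm^\theta]/\mathbb E|Y|^\theta$, where $Y_\pm$ are the positive and negative parts of $Y$.

**Proposition 4.3.** *There are a random sign $\varepsilon$ and a real random variable $T$ such that, uniformly in $B>0$,*
$$\frac{B^\theta\,\mathbb Eh(Y/B)}{\mathbb E|Y|^\theta}=(1+o(1))\,\mathbb E\,G_\varepsilon\big(T+\Lambda_n'(\theta)-\log B\big)+o(1/n),\tag{14}$$
*and*
$$\sup_a|\mathbb P(\varepsilon=\pm,\ T\le a)-\beta_\pm\Phi(a/s)|\to0.\tag{15}$$
*If (A3) also holds, then for every $\delta>0$,*
$$\sup_a|s\,\mathbb P(\varepsilon=\pm,\ T\in[a,a+\delta))-\beta_\pm\,\delta\,\Phi'(a/s)|\to0.\tag{16}$$

*Proof.* By (A2), $n^3e^{-c\sigma}=o(1/n)$. The functions $y\mapsto y_\pm^\theta$ satisfy the hypothesis of Lemma 4.2 with $\ell=C$. Indeed, homogeneity reduces the check to $|b|\le|a|=1$, where the left side is at most $C|b|^{\min(\theta,1)}\le C|b|^{\theta/2}$. Therefore

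$$\mathbb E\sum_x(y_x)_\pm^\theta=(\beta_\pm+o(1))\,\mathbb E|Y|^\theta.\tag{17}$$

Draw $x$ from $\eta_m$ and then draw $Y_m$. Bias their joint law by $|e^{S_m}Y_m|^\theta$. By (17), the normalizing constant of this bias is $(1+o(1))\mathbb E|Y|^\theta$. Under the biased law, define

$$\varepsilon={\rm sign}\,Y_m,\qquad T=S_m+\log|Y_m|-\Lambda_n'(\theta),\qquad\zeta=\log|Y_m|-\Lambda_{m,n}'(\theta).$$

Then $\mathbb P(\varepsilon=\pm)=\beta_\pm+o(1)$.

For $h$ in (13), the identity

$$e^{iu(a+b)}-e^{iua}-e^{iub}+1=(e^{iua}-1)(e^{iub}-1),$$

together with its imaginary part for $u=1$, gives $|h(a+b)-h(a)-h(b)|\le C\min(1,|a|)\min(1,|b|)$. So Lemma 4.2 applies to $h(\cdot/B)$ with $\ell=CB^{-\theta}$. Since $h(y/B)=|y/B|^\theta G_{{\rm sign}\,y}(\log|y/B|)$ for $y\ne0$, this proves (14).

Next, $\zeta/\sigma\to0$ in probability. Indeed, for $|z|\le\theta_0/2$, Lemma 4.1, (5) and (9) give

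$$\mathbb Ee^{z\zeta}\le Cn^5\exp\big(\Lambda_{m,n}(\theta+z)-\Lambda_{m,n}(\theta)-z\Lambda_{m,n}'(\theta)\big)\le Cn^5e^{Cz^2\sigma}.$$

For any $r>0$ it follows that $\mathbb P(|\zeta|>r\sigma)\le Cn^5e^{(Cz^2-rz)\sigma}$. By (A2), this tends to $0$ for a small fixed $z>0$.

Finally, the law of $Y_m$ and the factor $g_m$ depend on the path only through $y=(x_{m-1},x_m)$. Under the biased law, conditionally on $(y,Y_m)$, the variable $T-\zeta$ therefore has the law $Q_y$ of Lemma 2.3. Hence

$$\mathbb P(\varepsilon=\pm,\ T\in J)=\mathbb E[1_{\varepsilon=\pm}\,Q_y(J-\zeta)]$$

for every interval $J$. Since $\Phi$ and $\Phi'$ are bounded and Lipschitz, Lemma 2.3 gives (15) and (16). ∎

## 5. CONSISTENCY AND GAUSSIAN FLUCTUATIONS

Define

$$t_1=\frac{\log N-H(1)}{\sigma(1)}\quad\text{and}\quad t_2=\frac{\log N-H(2)}{2\sigma(2)}.$$

By (15), the probability that $T$ lies in an interval of fixed length tends to $0$, uniformly in the position of the interval. Suppose that $G_\pm$ are fixed bounded functions, with limits $G_\pm(-\infty)$ at $-\infty$ and $0$ at $+\infty$. If $a/s\to t\in[-\infty,\infty]$, it follows that

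$$\mathbb E\,G_\varepsilon(T-a)=\Phi(t)\,\big(\beta_+G_+(-\infty)+\beta_-G_-(-\infty)\big)+o(1).\tag{18}$$

**Proposition 5.1.** *Assume (A1) and (A2), let $\phi$ be admissible, and suppose that $t_1\to t\in[-\infty,\infty]$. If $t=-\infty$, assume also that $n^5/N\to0$. Then*
$$\frac{\langle\gamma_n^N,\phi\rangle}{\langle\gamma_n,1\rangle}-\Phi(t)\,\langle\mu_n,\phi\rangle\to0\quad\text{in probability.}$$

*Proof.* If $t>-\infty$, then $\log N\ge c\sigma^2$ by (8). So $n^5/N\to0$ in every case, and by (11) it is enough to treat $\tilde\gamma_n^N$.

Apply (14) with $\theta=1$, $\tau=0$ and $B=N$. The functions $G_\pm$ are bounded, vanish at $+\infty$, and satisfy $G_\pm(-\infty)=\pm iu$. Moreover $\log B-\Lambda_n'(1)=st_1$. Since $\mathbb E|Y|\le\kappa$ and $(\beta_+-\beta_-)\mathbb E|Y|=\langle\mu_n,\phi\rangle$, (18) gives

$$N\,\mathbb E[e^{iuY/N}-1]=iu\,\Phi(t)\langle\mu_n,\phi\rangle+o(1).$$

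The result follows from (10). ∎

**Theorem 5.2.** *Assume (A1) and (A2), let $\phi$ be admissible, and let $N\ge1$ vary arbitrarily. If $t_2\to t\in[-\infty,\infty]$, then*
$$\sqrt{\frac N{V_n(\phi)}}\ \frac{\langle\gamma_n^N-\gamma_n,\phi\rangle}{\langle\gamma_n,1\rangle}\Longrightarrow\mathcal N(0,\Phi(t)),$$
*where $\mathcal N(0,0)$ is the point mass at $0$. In particular, the central limit theorem (1) holds if and only if*
$$\frac{\log N-H(2)}\sigma\to+\infty.$$

*Proof.* Apply (14) with $\theta=2$, $\tau(y)=y$ and $B^2=N\,\mathbb EY^2$. The functions $G_\pm$ are bounded, vanish at $+\infty$, and satisfy $G_\pm(-\infty)=-u^2/2$. By (12) and (A2),

$$\log B-\Lambda_n'(2)=\tfrac12(\log N-H(2))+O(\log n)=s\,(t_2+o(1)).$$

So (18) gives $N\,\mathbb Eh(Y/B)\to-\frac12u^2\Phi(t)$. By (10),

$$\sqrt{N/\mathbb EY^2}\ \langle\tilde\gamma_n^N-\gamma_n,\phi\rangle\Longrightarrow\mathcal N(0,\Phi(t)).$$

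By (8), (12) and (A2), $\mathbb EY^2\ge e^{c\sigma^2}$, which exceeds every power of $n$. Lemma 4.1 then gives $V_n(\phi)/\mathbb EY^2\to1$. By (11), replacing $\tilde\gamma_n^N$ with $\gamma_n^N$ costs at most $Cn^{5/2}/\sqrt{\mathbb EY^2}\to0$ in $L^1$, whatever the value of $N$. This proves the convergence.

For the last assertion, note that $\sigma(2)\asymp\sigma$. Every subsequence has a further subsequence along which $t_2$ converges in $[-\infty,\infty]$, and $\Phi(t)=1$ only for $t=+\infty$. ∎

**Corollary 5.3** (Normalized distributions). *Assume (A1) and (A2), and suppose that $\bar\phi=\phi-\langle\mu_n,\phi\rangle$ is admissible. If $t_2\to t\in[-\infty,\infty]$, then*
$$\sqrt{N/V_n(\bar\phi)}\ \langle\mu_n^N-\mu_n,\phi\rangle\Longrightarrow\mathcal N(0,\Phi(t)).$$

*Proof.* One has $\langle\mu_n^N-\mu_n,\phi\rangle=\langle\gamma_n^N,\bar\phi\rangle/\langle\gamma_n^N,1\rangle$. Passing to subsequences, there are two cases.

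If $t_1\to+\infty$, the denominator tends to $1$ by Proposition 5.1, and Theorem 5.2 applies to the numerator.

If $t_1$ is bounded above, then $\log N\le H(1)+C\sigma$. By (8) and (12), $t=-\infty$ and $N/V_n(\bar\phi)\to0$. The error is bounded by $\kappa$, so the limit is $0$. ∎

**Remark 5.4** (Three different sample sizes). Lemma 4.1 gives $\log V_n(\phi)=\Lambda_n(2)+O(\log n)$. The values $H(1)<\Lambda_n(2)<H(2)$ of $\log N$ therefore mark, in this order, the onset of consistency, of a small ratio $V_n/N$, and of the Gaussian approximation (1). By (8), both gaps are of order $\sigma^2$. Well inside the second gap, $V_n/N$ tends to zero but overestimates the typical squared error. Intervals based on (1) then have coverage tending to $1$, whatever their nominal level.

**Remark 5.5** (Resampling with a power of the weights). Let $P_k(x,\cdot)=\nu_0$, $W_k^{\rm red}(x,x')=g(x')^{1-a}$ and $W_k^{\rm imp}(x,x')=g(x')^a$. Here $0<a\le1$ is fixed, and $g$ is bounded above and below and is not almost surely constant. Let $\pi_b$ be the probability distribution proportional to $g^b\nu_0$. Then $H(2)=(n+1)\,{\rm KL}(\pi_{1+a}\,|\,\pi_{1-a})$. As $n\to\infty$, (1) holds exactly when

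$$\frac{\log N-n\,{\rm KL}(\pi_{1+a}\,|\,\pi_{1-a})}{\sqrt n}\to+\infty.$$

## 6. STABLE FLUCTUATIONS

When $t_2\to-\infty$, the normalization in (1) is too large. The correct one uses a fractional moment of the family weight $Y$ in place of its second moment. Let $\tau_\alpha(y)$ be $0$, $\sin y$ or $y$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$.

**Theorem 6.1.** *Assume (A1), (A2) and (A3), and let $\phi$ be admissible. Suppose that*
$$\log N=H(\theta),\qquad\theta\to\alpha\in(0,2],\qquad(2-\theta)\,\sigma\to+\infty,$$
*and that $\mathbb E[Y_+^\theta]/\mathbb E|Y|^\theta\to\beta$. The last condition holds with $\beta=1$ if $\phi\ge0$. Define*
$$B=\Big(\frac{N\,\mathbb E|Y|^\theta}{(2-\theta)\sqrt{2\pi}\,\sigma(\theta)}\Big)^{1/\theta}.$$
*Then*
$$\frac NB\,\frac{\langle\gamma_n^N,\phi\rangle}{\langle\gamma_n,1\rangle}-N\,\mathbb E\,\tau_\alpha(Y/B)\Longrightarrow\mathcal S.$$
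*If $\alpha=2$, then $\mathcal S$ is standard normal. If $\alpha<2$, then $\mathcal S$ is $\alpha$-stable, with*
$$\log\mathbb Ee^{iu\mathcal S}=(2-\alpha)\int_{\mathbb R}\big(e^{iux}-1-iu\tau_\alpha(x)\big)\,\frac{\beta1_{x>0}+(1-\beta)1_{x<0}}{|x|^{1+\alpha}}\,dx.$$
*The scale of the fluctuations satisfies $\log(B/N)=-{\rm KL}(\mathbb P_n^\theta\,|\,\mathbb P_n^1)+O(\log n)$.*

*Proof.* Let $s=\sigma(\theta)$, so that $1\le(2-\theta)s\le C\sqrt n$. By (12) and $\log N=H(\theta)$,

$$a:=\log B-\Lambda_n'(\theta)=O(\log n)=o(s).$$

This proves the last assertion, since ${\rm KL}(\mathbb P_n^\theta\,|\,\mathbb P_n^1)=H(\theta)-\Lambda_n'(\theta)$ under (3).

*Step 1: the branching system.* Take $\tau=\tau_\alpha$ in (13), and let $\psi_\pm=(2-\theta)G_\pm$. By (14),

$$N\,\mathbb Eh(Y/B)=(1+o(1))\sqrt{2\pi}\,s\,\mathbb E\psi_\varepsilon(T-a)+o(1).$$

Put $\lambda=2-\theta$ if $\alpha\ge1$, and $\lambda=1-\theta$ if $\alpha<1$. In both cases $\lambda s\to\infty$. The explicit form of $h$ gives

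$$|\psi_\pm(z)|+|\psi_\pm'(z)|\le C\lambda e^{\lambda z}\quad(z\le0),\qquad|\psi_\pm(z)|\le Ce^{-cz}\quad(z\ge0).$$

Moreover $\psi_\pm'$ is uniformly bounded on every compact interval.

Let $I_j=[j\delta,(j+1)\delta)$ with $0<\delta\le1$. The preceding bounds imply

$$\delta\sum_j\sup_{I_j}|\psi_\pm|\le C,\qquad\delta\sum_j|j\delta|\,|\psi_\pm(j\delta)|\le\frac C\lambda,\qquad\delta\sum_j{\rm osc}_{I_j}\psi_\pm\le\omega(\delta),$$

where $\omega$ does not vary along the sequence and $\omega(\delta)\to0$ as $\delta\to0$. For fixed $\delta$, (16) now gives

$$\begin{aligned}s\,\mathbb E[\psi_\pm(T-a)1_{\varepsilon=\pm}]&=\beta_\pm\,\delta\sum_j\psi_\pm(j\delta)\,\Phi'\Big(\frac{a+j\delta}s\Big)+O(\omega(\delta))+o(1)\\&=\frac{\beta_\pm}{\sqrt{2\pi}}\int\psi_\pm(z)\,dz+O(\omega(\delta))+o(1).\end{aligned}$$

The second line uses the Lipschitz property of $\Phi'$ and $(|a|+1/\lambda)/s\to0$. Since $\delta$ is arbitrary, the change of variable $x=e^z$ yields

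$$N\,\mathbb Eh(Y/B)=\sum_\pm\beta_\pm\,(2-\theta)\int_0^\infty h(\pm x)\,x^{-1-\theta}dx+o(1).$$

If $\alpha<2$, dominated convergence gives the stated exponent. If $\alpha=2$, the limit is $-u^2/2$. Indeed, $h(x)=-u^2x^2/2+O(|x|^3)$ near $0$, $h(x)=O(|x|)$ at infinity, and $(2-\theta)\int_0^1x^{1-\theta}dx=1$. By (10), the theorem holds with $\tilde\gamma_n^N$ in place of $\gamma_n^N$.

*Step 2: transfer to the particles when $\alpha\ge1$.* Let $\chi=\Lambda_n'-H/2$, so that $\log(B/\sqrt N)=\chi(\theta)+O(\log n)$. One has $\chi(1)=H(1)/2\ge c\sigma^2$. On $[0,2]$, the derivative $\chi'(z)=(1-z/2)\Lambda_n''(z)$ lies between $0$ and $C\sigma^2$. Since $\theta\ge1-o(1)$, it follows that $\chi(\theta)\ge c\sigma^2$. By (11),

$$\frac NB\,\mathbb E|\langle\gamma_n^N-\tilde\gamma_n^N,\phi\rangle|\le Cn^{5/2}\frac{\sqrt N}B\to0.$$

*Step 3: transfer when $\alpha<1$.* By (8), $N\ge e^{c\sigma^2}$ exceeds every power of $n$. Let $F=g_ne^{S_n}\phi$. The measure $|\Xi_n-\Pi_n|$ is integer valued and $\theta<1$. Subadditivity, Proposition 3.1 and (12) give

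$$\mathbb E\Big|\frac{\langle\Xi_n-\Pi_n,F\rangle}B\Big|^\theta\le\frac C{B^\theta}\,\mathbb E\langle|\Xi_n-\Pi_n|,e^{\theta S_n}\rangle\le\frac{Cn^{9/2}}{\sqrt N}\to0.$$

There is no centering in this case, so Step 1 implies $\langle\Xi_n,F\rangle/B\Rightarrow\mathcal S$. Proposition 3.1 with exponent $0$ gives $\Gamma_n\to1$ in probability. Since $N\langle\gamma_n^N,\phi\rangle=\Gamma_n\langle\Xi_n,F\rangle$, Slutsky's lemma concludes the proof. ∎

**Remark 6.2** (Normalized distributions). If $\alpha>1$, the quantity in Theorem 6.1 equals $(N/B)\langle\gamma_n^N-\gamma_n,\phi\rangle/\langle\gamma_n,1\rangle$. In this case $t_1\to+\infty$. By Proposition 5.1, the theorem applied to $\bar\phi$ also gives the limit of $(N/B)\langle\mu_n^N-\mu_n,\phi\rangle$.

**Remark 6.3** (No intermediate regime is missing). Assume (A1)–(A3) and $\log N\ge c\sigma^2$, and let $\phi$ be admissible. Along a subsequence, $t_2\to t$. If $t>-\infty$, Theorem 5.2 gives a non-degenerate limit. If $t=-\infty$, then $H'(\theta)\asymp\theta\sigma^2$ shows that the solution of $H(\theta)=\log N$ is bounded away from $0$ and satisfies $(2-\theta)\sigma\to\infty$. Theorem 6.1 then applies along a further subsequence. A non-lattice condition is needed for stable limits already in the case of independent products, where the lattice case produces semi-stable laws [14].

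## 7. CONCLUSION

Under (A1) and (A2), the range of validity of Le Gland's central limit theorem is determined exactly. Its variance is governed by the total mass $e^{\Lambda_n(2)}$ of the model with squared importance weights. Its validity is governed by the relative entropy $H(2)$ of that model, which is larger by an amount of order $\sigma^2$. Resampling affects this threshold only through the reference distribution $\mathbb P_n^0$. The shared ancestry of the particles appears in the scale of the fluctuations, through the moments $\mathbb E|Y|^\theta$ of the family weight.

The mixing assumption is the price of a growing horizon, since the fixed-horizon theorem of [17] does not need it. Three cases are not treated here: unbounded weights or weaker mixing, the regime $\sigma=O(\log n)$ that connects these results with [2], and non-degenerate limits when $\log N=o(\sigma^2)$.

## REFERENCES

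[1] G. Ben Arous, L. Bogachev and S. Molchanov. Limit theorems for sums of random exponentials. *Probability Theory and Related Fields*, 132(4):579–612, 2005.

[2] J. Bérard, P. Del Moral and A. Doucet. A lognormal central limit theorem for particle approximations of normalizing constants. *Electronic Journal of Probability*, 19, 2014.

[3] A. Bovier, I. Kurkova and M. Löwe. Fluctuations of the free energy in the REM and the $p$-spin SK models. *Annals of Probability*, 30(2):605–651, 2002.

[4] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28(2):1099–1135, 2018.

[5] N. Chopin. Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. *Annals of Statistics*, 32(6):2385–2411, 2004.

[6] M. Cranston and S. Molchanov. Limit laws for sums of products of exponentials of iid random variables. *Israel Journal of Mathematics*, 148:115–136, 2005.

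[7] P. Del Moral. *Feynman–Kac Formulae. Genealogical and Interacting Particle Systems with Applications*. Springer, New York, 2004.

[8] D. Dolgopyat and O. Sarig. *Local Limit Theorems for Inhomogeneous Markov Chains*. Lecture Notes in Mathematics 2331. Springer, 2023.

[9] R. Douc and É. Moulines. Limit theorems for weighted samples with applications to sequential Monte Carlo methods. *Annals of Statistics*, 36(5):2344–2376, 2008.

[10] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, New York, 1980.

[11] A. Iksanov, K. Kolesko and M. Meiners. Fluctuations of Biggins' martingales at complex parameters. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 56(4), 2020.

[12] Z. Kabluchko. Limiting distributions for sums of independent random products. arXiv:0904.4127, 2009.

[13] Z. Kabluchko. Functional limit theorems for sums of independent geometric Lévy processes. *Bernoulli*, 17(3):942–968, 2011.

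[14] Z. Kabluchko. Limit laws for sums of independent random products: the lattice case. arXiv:1003.1657, 2010.

[15] M. A. Kouritzin. Convergence rates for residual branching particle filters. *Journal of Mathematical Analysis and Applications*, 449(2):1053–1093, 2017.

[16] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[17] F. Le Gland. Combined use of importance weights and resampling weights in sequential Monte Carlo methods. *ESAIM: Proceedings*, 19:85–100, 2007. Updated version of 18 December 2007.

[18] S. Sethuraman and S. R. S. Varadhan. A martingale proof of Dobrushin's theorem for non-homogeneous Markov chains. *Electronic Journal of Probability*, 10:1221–1235, 2005.

[19] J. D. Vaaler. Some extremal functions in Fourier analysis. *Bulletin of the American Mathematical Society*, 12(2):183–216, 1985.
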